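\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}
\title{Cache-Aided Private Information Retrieval with Partially Known Uncoded Prefetching:\\ Short Proofs of the Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit private information retrieval (PIR) of one of $K\geq2$ messages from $N\geq2$ replicated, non-colluding databases. The user has prefetched an uncoded fraction $\frac rN$ of every message from each database, and a database knows only the part that it supplied. Wei, Banawan and Ulukus gave upper and lower bounds on the optimal normalized download cost. Their bounds agree for $r\leq\frac{1}{N^{K-1}}$ and for $r\geq\frac{K-2}{N^2-3N+KN}$, and never differ by more than $\frac5{32}$. We give short, self-contained proofs of these results for all such $K$, $N$ and $0\leq r\leq1$. For the lower bound, we count the prefetched bits as part of the answer of the database that sent them. This leaves one three-line recursion with no cache term. For the upper bound, we replace the rounds of the original construction by a single rule. For the gap, a double count at finite $K$ replaces a monotonicity lemma and an asymptotic analysis.
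\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user obtains one of $K$ messages from $N$ databases, none of which may learn which message was wanted. Sun and Jafar \cite{SJ} proved that, for replicated and non-colluding databases, the least download per message bit is $1+\frac1N+\cdots+\frac1{N^{K-1}}$. Their scheme is built in rounds, and their converse is an induction over the messages. Reference \cite{BEP} gives a non-recursive scheme with the same parameters. In the code of \cite{TSC}, all $N$ answers share one interference sum, which is not downloaded when it is known to be zero.

The value of a cache depends on what the databases know about it. Tandon \cite{Tandon} shows that a publicly known cache of relative size $r$ multiplies the cost by exactly $1-r$. Reference \cite{WBUunknown} obtains a lower cost with an uncoded cache that is hidden from all the databases, and \cite{Seo} studies hidden caches of random linear combinations. Wei, Banawan and Ulukus \cite{WBU} treat the case in which the databases fill the cache themselves, in equal uncoded shares, and each remembers its own share. They prove an outer (achievable) bound and an inner (converse) bound, which meet at very low and very high caching ratios and are within $\frac5{32}$ of each other everywhere. We know of no later simplification of their proofs.

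In this paper, we reprove those results in the same model and in full generality, using only counting and the basic properties of entropy. There are three steps.
\begin{enumerate}
\item \emph{Outer bound.} We group the queries of \cite{WBU} by their interference sum, in the manner of \cite{TSC}, and call that sum a mask. All masks are chosen at once and treated by one rule. The scheme is that of \cite{WBU}; what changes is its description and analysis.
\item \emph{Inner bound.} Prefetching and retrieval, taken together, form a PIR scheme without a cache. The induction of \cite{SJ}, which we prove in full, applies to that scheme. The cache enters only in the last line, where the prefetched bits are counted.
\item \emph{Gap.} For $r\leq\frac1N$, a fraction $Nr$ of the bits in masks are cached. The cached masks are the shortest ones, so at least a fraction $Nr$ of the masks are cached. This bounds the cost by $\frac{N}{N-1}(1-r)^2$ in that range, for every $K$, and the constant $\frac5{32}$ follows.
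\end{enumerate}

\section{System Model}

The model is that of \cite{WBU}. Let $N,K\geq2$ and $[N]=\{1,\dots,N\}$. Every database holds the independent messages $W_1,\dots,W_K$, each uniform on $\{0,1\}^L$. We write $W_{i:j}=(W_i,\dots,W_j)$, which is empty if $i>j$.

In the \emph{prefetching phase}, the user picks disjoint random sets of bit positions $\mathbb H_1,\dots,\mathbb H_N$, each with $\frac{rL}{N}$ positions in every message. Database $n$ is told $\mathbb H_n$ and returns the bits $Z_n$ in those positions. This happens before the desired index is known.

In the \emph{retrieval phase}, a user who wants $W_\theta$ sends a query $Q_n^{[\theta]}$ to database $n$. The answer $A_n^{[\theta]}$ is a function of $Q_n^{[\theta]}$ and $W_{1:K}$. Positions and queries are generated without reference to the message contents, so that
\begin{align}\label{indep}
I\big(W_{1:K};\mathbb H_{1:N},Q_{1:N}^{[\theta]}\big)=0.
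\end{align}
The privacy constraint is that, for each $n$,
\begin{align}\label{privacy}
\text{the distribution of }\big(Q_n^{[\theta]},A_n^{[\theta]},W_{1:K},\mathbb H_n\big)\text{ does not depend on }\theta,
\end{align}
and the reliability constraint is that, for each $\theta$,
\begin{align}\label{reliability}
H\big(W_\theta\,|\,Z_{1:N},\mathbb H_{1:N},Q_{1:N}^{[\theta]},A_{1:N}^{[\theta]}\big)=o(L).
\end{align}
The download cost is $D=\sum_{n=1}^N H(A_n^{[\theta]})$. We denote by $D^*(r)$ the infimum of the limiting values of $\frac DL$ over sequences of such schemes with $L\to\infty$.

Since $\frac{rL}N$ is an integer, we take $r$ to be rational. Both bounds below are continuous in $r$, so they extend to irrational $r$ when caching ratios $r+o(1)$ are allowed.

\section{Main Results}

The theorems and corollaries of this paper are due to \cite{WBU}. For $0\leq s\leq K-1$, define
\begin{align}\label{zld}
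z_s=\binom{K-2}{s-1},\qquad
\ell_s=z_s+\sum_{t=s}^{K-1}\binom{K-1}{t}(N-1)^{t-s+1},\qquad
d_s=\sum_{t=s+1}^{K}\binom Kt(N-1)^{t-s},
\end{align}
where $z_0=0$. Put $(z_K,\ell_K,d_K)=(1,1,0)$, and let $r_s=z_s/\ell_s$.

\begin{theorem}[Outer bound]\label{outer}
We have $0=r_0<r_1<\cdots<r_{K-1}=\frac1N<r_K=1$. Let $\bar D$ take the value $d_s/\ell_s$ at $r_s$ and be linear between consecutive points $r_s$. Then $D^*(r)\leq\bar D(r)$ for $0\leq r\leq1$.
\end{theorem}

We prove Theorem~\ref{outer} in Section~\ref{achievability}.

\begin{theorem}[Inner bound]\label{inner}
For $0\leq r\leq1$,
\begin{align}
D^*(r)\geq\tilde D(r)=\max_{m\in[K]}\lambda_m(r),\qquad\text{where}\quad
\lambda_m(r)=\sum_{j=0}^{m-1}\frac1{N^j}-mr.
\end{align}
\end{theorem}

We prove Theorem~\ref{inner} in Section~\ref{converse}. The index $i$ in \cite[Theorem~2]{WBU} equals $K+2-m$. The two theorems determine $D^*(r)$ at both ends of the range.

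\begin{corollary}[Very low and very high caching ratios]\label{lowhigh}
In the following ranges, $\bar D(r)=\tilde D(r)$ and
\begin{align}
D^*(r)=\begin{cases}
1+\frac1N+\cdots+\frac1{N^{K-1}}-Kr,& 0\leq r\leq\frac1{N^{K-1}},\\
1+\frac1N-2r,&\frac{K-2}{N^2-3N+KN}\leq r\leq\frac1N,\\
1-r,&\frac1N\leq r\leq1.
\end{cases}
\end{align}
\end{corollary}

\begin{Proof}
From \eqref{zld} and the binomial theorem,
\[
\begin{array}{c|ccccc}
s&0&1&K-2&K-1&K\\\hline
z_s&0&1&K-2&1&1\\
\ell_s&(N-1)N^{K-1}&N^{K-1}&N(N+K-3)&N&1\\
d_s&N^K-1&\frac{N^K-1}{N-1}-K&(N-1)(N+K-1)&N-1&0
\end{array}
\]
Substitution shows that the point $(r_s,d_s/\ell_s)$ lies on $\lambda_K$ for $s=0,1$, on $\lambda_2$ for $s=K-2,K-1$, and on $\lambda_1$ for $s=K-1,K$. The three corresponding segments of $\bar D$ therefore lie on lines that are lower bounds.
\end{Proof}

For $K=3$, the three ranges cover $[0,1]$, which gives the next statement.

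\begin{corollary}[Three messages]
If $K=3$, then $D^*(r)=\max\big\{1+\frac1N+\frac1{N^2}-3r,\ 1+\frac1N-2r,\ 1-r\big\}$ for $0\leq r\leq1$.
\end{corollary}

\section{Achievable Scheme}\label{achievability}

Before prefetching, the user relabels the bits of each message by a private uniform permutation, independently across messages. A sum of \emph{type} $S\subseteq[K]$ is a modulo-$2$ sum of one bit from each $W_k$ with $k\in S$. Both devices come from \cite{SJ}.

\subsection{Motivating Example: $K=3$ Messages and $N=2$ Databases}

Let $s=1$, $L=8$ and $\theta=1$, and write $a_i,b_i,c_i$ for the relabeled bits of the three messages. The cache is $Z_n=(a_n,b_n,c_n)$ for $n=1,2$. Table~\ref{example} rearranges the first example of \cite{WBU} so that each row has a single interference sum, its mask. The user learns the mask from one database, its owner, either in the prefetching phase or in the retrieval phase. The other database adds a desired bit to it. Each row is decoded on its own, and each database is asked for one sum of every type with at least two elements.

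\begin{table}[ht]
\centering
\caption{Queries grouped by mask, for $K=3$, $N=2$, $r=\frac14$.}
\label{example}
\begin{tabular}{|c|c|c|c|}
\hline
Mask&Owner&DB1&DB2\\\hline
$b_1$&1&(cached)&$a_5+b_1$\\
$c_1$&1&(cached)&$a_6+c_1$\\
$b_3+c_3$&1&$b_3+c_3$&$a_8+b_3+c_3$\\\hline
$b_2$&2&$a_3+b_2$&(cached)\\
$c_2$&2&$a_4+c_2$&(cached)\\
$b_4+c_4$&2&$a_7+b_4+c_4$&$b_4+c_4$\\\hline
\end{tabular}
\end{table}

\subsection{The Caching Ratios $r_s$}

Fix $0\leq s\leq K-1$ and let $L=N\ell_s$. Of each relabeled message, the user caches the first $z_s$ bits from database $1$, the next $z_s$ from database $2$, and so on. The caching ratio is $r_s$.

\emph{Masks.} For every $n\in[N]$ and every $T\subseteq[K]\setminus\{\theta\}$ with $|T|\geq s$, the user forms $(N-1)^{|T|-s}$ sums of type $T$, called \emph{masks owned by $n$}. No bit is used in two masks. Masks with $|T|=s$ are made of bits cached from their owner and are called \emph{cached}; for $s=0$ they are empty sums. All other masks are made of uncached bits.

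There are enough bits for this. Each $k\neq\theta$ lies in exactly $z_s$ of the sets $T$ of size $s$, so the cached masks use every cached bit of $W_k$ exactly once. If $G$ is the total number of masks, then by \eqref{zld} each message has $N(\ell_s-z_s)=(N-1)G\geq G$ uncached bits.

\emph{Queries.} The following rule is applied to every mask.
\begin{quote}
From each database other than the owner, download the mask plus a new uncached bit of $W_\theta$. From the owner, download the mask itself, unless it is cached.
\end{quote}
Each query lists its sums by type, in a fixed order of the types.

\emph{Reliability.} The user knows every mask, and so recovers $(N-1)G$ bits of $W_\theta$. These are all of its uncached bits.

\emph{Cost.} Database $n$ is asked only for types $S$ with $|S|>s$. If $\theta\notin S$, the sums of type $S$ are its own $(N-1)^{|S|-s}$ masks of that type. If $\theta\in S$, they come from the masks of type $S\setminus\{\theta\}$ of the other $N-1$ owners, and their number is again $(N-1)(N-1)^{|S|-1-s}=(N-1)^{|S|-s}$. Thus each database sends $d_s$ bits, and $D/L\leq d_s/\ell_s$.

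\emph{Privacy.} The query to database $n$ has two properties.
\begin{itemize}
\item[(a)] The number of sums of type $S$ depends only on $|S|$, and not on $\theta$.
\item[(b)] The bit positions in the query are distinct and lie outside $\mathbb H_n$.
\end{itemize}
We have just shown (a). Property (b) holds because a mask goes to each database at most once, a cached mask never goes to its owner, and the desired bits are new and uncached. Hence $(\mathbb H_n,Q_n^{[\theta]})$ is a template, the same for all $\theta$, whose slots for each message are filled with the images of distinct labels under that message's permutation. A uniform permutation maps any list of distinct labels to a uniform list of distinct positions. So the distribution of $(\mathbb H_n,Q_n^{[\theta]})$ does not depend on $\theta$. This pair is independent of $W_{1:K}$, and together they determine the answer, which proves \eqref{privacy}.

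\subsection{The Other Caching Ratios}

For $1\leq s\leq K-1$, dividing $\ell_s$ by $z_s$ gives
\begin{align}\label{rho}
\frac1{r_s}=1+\frac{(N-1)(K-1)}{s}\,\rho_s,\qquad
\rho_s=\sum_{i=0}^{K-1-s}\ \prod_{j=1}^{i}\frac{(N-1)(K-s-j)}{s+j}.
\end{align}
As $s$ grows, $\rho_s$ has fewer terms and smaller factors. So the $r_s$ are ordered as stated.

Between them we use memory-sharing, as in \cite{Tandon,WBU}. Let $r=\alpha r_s+(1-\alpha)r_{s+1}$ with $\alpha\in[0,1]$ rational. Take any $L$ for which the first $\alpha L$ relabeled bits of a message split into blocks of length $N\ell_s$, and the rest into blocks of length $N\ell_{s+1}$. Apply the construction with parameter $s$ or $s+1$ to each block; a block with parameter $K$ is cached entirely, one bit from each database. Then merge the queries and sort them by type. Properties (a) and (b) persist, so the scheme is private. It has caching ratio $r$, makes no error, and downloads $\bar D(r)L$ bits. This proves Theorem~\ref{outer}.

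\section{Converse Proof}\label{converse}

Consider any scheme. Collect what database $n$ receives and what it sends, over both phases, as
\begin{align}
X_n^{[\theta]}=\big(\mathbb H_n,Q_n^{[\theta]}\big),\qquad Y_n^{[\theta]}=\big(Z_n,A_n^{[\theta]}\big).
\end{align}
For $0\leq k\leq K$, let
\begin{align}\label{Fk}
F_k=\sum_{n=1}^N H\big(Y_n^{[\theta]}\,|\,X_n^{[\theta]},W_{k+1:K}\big)
=\sum_{n=1}^N H\big(Y_n^{[\theta]}\,|\,X_{1:N}^{[\theta]},W_{k+1:K}\big).
\end{align}
Since $Y_n^{[\theta]}$ is a function of $(X_n^{[\theta]},W_{1:K})$, the two sums agree by \eqref{indep}, and $F_0=0$. Since $Z_n$ is determined by $(\mathbb H_n,W_{1:K})$, the first sum does not depend on $\theta$, by \eqref{privacy}.

For $k\in[K]$, we may therefore evaluate both $F_k$ and $F_{k-1}$ at $\theta=k$. Writing $X=X_{1:N}^{[k]}$ and $Y=Y_{1:N}^{[k]}$, we get
\begin{align}
F_k&\geq H(Y\,|\,X,W_{k+1:K})\label{step1}\\
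&=I(W_k;Y\,|\,X,W_{k+1:K})+H(Y\,|\,X,W_{k:K})\\
&\geq L-o(L)+\tfrac1N F_{k-1}.\label{step3}
\end{align}
Here \eqref{step1} is subadditivity. In \eqref{step3}, the mutual information is $L-o(L)$ by \eqref{indep} and \eqref{reliability}, and the joint entropy of $N$ variables is at least the average of their entropies.

Now fix $m\in[K]$. Given $\mathbb H_n$ and $W_{m+1:K}$, only $\frac{mrL}N$ bits of $Z_n$ are unknown. Hence the $n$th term of $F_m$ is at most $H(A_n^{[\theta]})+\frac{mrL}N$. Summing over $n$ and iterating \eqref{step3},
\begin{align}
D+mrL\ \geq\ F_m\ \geq\ L\Big(1+\frac1N+\cdots+\frac1{N^{m-1}}\Big)-o(L).
\end{align}
Dividing by $L$ and letting $L\to\infty$ proves Theorem~\ref{inner}.

\section{Gap Analysis}

We first bound $\bar D$ by the parabola that \cite{WBU} obtains in the limit $K\to\infty$.

\begin{lemma}[Quadratic bound]\label{quadratic}
For all $N,K\geq2$ and $0\leq r\leq\frac1N$, we have $\bar D(r)\leq\frac N{N-1}(1-r)^2$.
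\end{lemma}

\begin{Proof}
By continuity, we may assume that $r$ is rational. The scheme for $r$ combines parameters $s$ and $s+1\leq K-1$. Suppose that it has $G$ masks, of which $B$ are cached. A mask yields $N-1$ desired bits. It costs $N$ downloaded bits, or $N-1$ if it is cached. Thus
\begin{align}\label{GB}
(1-r)L=(N-1)G,\qquad \bar D(r)L=NG-B.
\end{align}

Fix $k\neq\theta$, and let $U$ be the number of bits of $W_k$ that lie in masks. These include all $rL$ cached bits, so $W_k$ occurs in $NU-rL$ downloaded sums. The message $W_\theta$ occurs in $(1-r)L$ sums. By property (a) the two numbers are equal, so $U=\frac LN$.

It follows that the cached masks contain a fraction $\frac{rL}{U}=Nr$ of all the bits in masks. A cached mask has at most $s+1$ bits, and any other mask has at least $s+1$. The cached masks are thus no longer than average, in the sense that $\frac{(K-1)rL}{B}\leq\frac{(K-1)U}{G}$. This says that $B\geq NrG$, and \eqref{GB} gives $\bar D(r)L\leq NG(1-r)=\frac N{N-1}(1-r)^2L$.
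\end{Proof}

It remains to compare the parabola with the corner points of the inner bound, as is done in \cite{WBU}. We also check that the constant is sharp for these two bounds.

\begin{theorem}[Worst-case gap]
The supremum of $\bar D(r)-\tilde D(r)$ over $N,K\geq2$ and $0\leq r\leq1$ is $\frac5{32}$.
\end{theorem}

\begin{Proof}
By Corollary~\ref{lowhigh}, the gap is zero unless $N^{-m}\leq r\leq N^{-(m-1)}$ for some $2\leq m\leq K-1$. On this interval the gap is at most $\frac N{N-1}(1-r)^2-\lambda_m(r)$, by Lemma~\ref{quadratic}. This function is convex, so it is largest at an endpoint $r=N^{-i}$ with $i\in\{m-1,m\}$. Since
\begin{align}\label{difference}
\lambda_{i+1}(r)-\lambda_i(r)=N^{-i}-r,
\end{align}
we have $\lambda_m(r)=\lambda_i(r)$ at that endpoint. There, $\frac N{N-1}(1-r)=\sum_{j=0}^{i-1}N^{-j}$, so the value is
\begin{align}
\frac1{N^i}\bigg(i-\sum_{j=0}^{i-1}\frac1{N^j}\bigg).
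\end{align}
For $N\geq3$, this is at most $(i-1)3^{-i}\leq\frac19$. For $N=2$, it equals $0,\frac18,\frac5{32}$ at $i=1,2,3$, and is at most $(i-\frac32)2^{-i}\leq\frac5{32}$ for $i\geq4$.

For sharpness, take $N=2$, $K=7q+1$ and $s=4q$, and let $q\to\infty$. The factors $\frac{3q+1-j}{4q+j}$ in \eqref{rho} lie in $[0,\frac34]$ and tend to $\frac34$ for each fixed $j$. By dominated convergence $\rho_s\to4$, and so $r_s\to\frac18$. The scheme for $r_s$ has $B=N\binom{K-1}s$ and $G=\rho_sB$, so \eqref{GB} gives $\bar D(r_s)=(1-r_s)(2-1/\rho_s)\to\frac{49}{32}$. By \eqref{difference}, $\tilde D=\max\{\lambda_3,\lambda_4\}$ on $[\frac1{16},\frac14]$, so $\tilde D(r_s)\to\frac{44}{32}$.
\end{Proof}

\section{Comparison with the Earlier Proofs}

The converse in \cite{WBU} conditions on the whole cache. No single database knows the whole cache, so each step of the induction must remove this conditioning, apply privacy, and restore it, at the price of a correction term. The proof takes three lemmas: an interference bound whose proof is referred to \cite{WBUunknown}, an induction lemma with a chain of sixteen steps, and a lemma that sums the corrections. In \eqref{Fk}, the bits $Z_n$ are an output of database $n$, so privacy applies directly and there are no corrections. The recursion \eqref{step3} is a form of the one in \cite{SJ}; the new step is the choice of variables to which it is applied. A related accounting, in which the cost of refreshing a hidden cache is added to the download, is raised as a question in \cite[Section~4]{Tandon}.

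The gap analysis in \cite{WBU} first uses monotonicity of $\bar D$ in $K$, whose proof is also referred to \cite{WBUunknown}. It then estimates ratios of binomial sums from above and below as $K\to\infty$. Lemma~\ref{quadratic} needs neither step, and it treats the corner points and the segments between them together. It is the description by masks that makes this count available.

\section{Conclusion}

We gave short proofs of the bounds of \cite{WBU} for PIR with partially known uncoded prefetching, of the ranges where they meet, and of their worst-case gap $\frac5{32}$. The proofs also explain the form of the bounds. The line $\lambda_m$ is the cost of classical PIR with $m$ messages, less the $mr$ already paid for those messages in the prefetching phase. For $r\leq\frac1N$, the quadratic bound holds because the cache is spent on the shortest masks. We do not determine $D^*(r)$ in the range where the two bounds differ.

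\end{document}
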